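\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\As}{\mathsf{A}}
\newcommand{\Bs}{\mathsf{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\lsr}{lsr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
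\DeclareMathOperator{\Int}{int}

\title{A Curvature Threshold for a Control Barrier Function with Locally Lipschitz Gradient to Turn a Saddle into a Trap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The undesirable equilibria of a safety filter, and their linear stability type, are known to be the same for equivalent control barrier functions (CBFs) of a given safe set. When such an equilibrium is a saddle, one expects almost every trajectory to miss it. We show that this last property depends on the CBF, even among twice differentiable CBFs that have locally Lipschitz gradients and share their gradient and Hessian on the boundary of the safe set. The relevant quantity is the curvature gap, the size of the discontinuity in the curvature of the level sets at the saddle. For smooth plants and safe sets, we show that: (i) the saddle attracts a null set if the CBF is $C^2$ or the plant has one input; (ii) under a controllability condition, which full actuation implies, and a spectral condition involving the class-$\mathcal K$ slope, the infimum of the gaps at which it attracts a set of positive measure equals the stabilization radius of a linear time-varying system; and (iii) for a single integrator with a gradient nominal controller and the Euclidean filter, this radius has a closed form in every dimension. For straight-line nominal motion past a ball, almost every trajectory reaches the goal when the gap is below the threshold. With a gap arbitrarily close to the threshold, the region of attraction of the goal can have finite volume.
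\end{abstract}

\noindent\textbf{Keywords:} control barrier functions, safety filters, almost global stability, lower spectral radius.

\section{Introduction}

A safety filter keeps the state in a safe set by correcting a nominal controller until it satisfies an inequality built from a control barrier function (CBF)~\cite{Ames}. The correction may stop the state on the boundary, short of its goal. Such undesirable equilibria often cannot be removed, so the designer tries to make them saddles and then concludes that almost no trajectory ends at one.

A safe set has many CBFs. Chen, Mestres, Cort\'es and Dall'Anese~\cite{CMCD} proved that the undesirable equilibria and the dynamics on the boundary are the same for all strict CBFs. They also introduced an equivalence relation, defined by gradients and Hessians on the boundary, and proved that equivalent $C^2$ CBFs give the same closed-loop eigenvalues, apart from the one set by the class-$\mathcal K$ function. This paper determines how far that independence extends to the set of trajectories that a saddle attracts. We work with CBFs whose gradient is locally Lipschitz, the usual hypothesis for a locally Lipschitz filter.

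An example shows what can happen. Take $\dot x=u$ in the plane, the nominal controller $-x$, the class-$\mathcal K$ function $s/3$, and the CBFs
\begin{equation}\label{eq:rational}
h_1=x_1^2+(x_2-2)^2-1,\qquad
h=h_1-\frac{h_1^4x_1^2}{(h_1^4+x_1^2)(1+h_1^4)},
\end{equation}
with $0/0=0$. They describe the same disk obstacle and have the same gradient and Hessian on its boundary. Both closed loops are locally Lipschitz and have the same Jacobian at the equilibrium $(0,3)$, with eigenvalues $2$ and $-1/3$. Under $h_1$ this saddle attracts a null set. Under $h$ it attracts an open set (Example~\ref{ex:rational}).

\subsubsection*{Literature Review}

Undesirable equilibria of CBF-based controllers are studied in~\cite{Reis,Tan,CDC,JNLS}. For planar linear systems with circular obstacles, \cite[Remark~1]{CDC} passes from a saddle to almost global stability through the stable manifold theorem. Recent work analyzes global stability and regions of attraction for linear plants with a fixed constraint~\cite{MMA,Kiss}. The work closest to ours is~\cite{CMCD}, which observes numerically that the region of attraction varies with the CBF and leaves this dependence open. Our results are consistent with the theorems there. The saddles below remain Lyapunov unstable, and our trapping CBFs are not $C^2$.

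In optimization, it is known that saddle avoidance can fail without $C^2$ regularity. Davis and Drusvyatskiy~\cite[Section~1.1]{DD} give a Moreau envelope whose gradient flow carries a cone of initial conditions into a saddle. That function has no Hessian at the saddle. In our setting the Jacobian exists and is prescribed, as are the plant, the nominal controller and the boundary dynamics. In the other direction, center-stable theorems~\cite{Shub}, including the recent non-autonomous version in~\cite{MB}, give a null set when the nonlinearity has a small enough Lipschitz constant. We are not aware of an earlier result that identifies the constant at which one behavior gives way to the other.

Our lower bound relies on a theorem of Bochi and Morris~\cite{BM} on the lower spectral radius, and on the multicones of~\cite{BG}. The idea of averaging growth rates by exchanging directions is also taken from~\cite{BM}, and is related to vibrational control~\cite{Meerkov}. Lemma~\ref{lem:interior} uses a standard second-order needle variation~\cite{AS}.

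\subsubsection*{Statement of Contributions}

We consider a smooth plant, nominal controller and safe set, and an undesirable saddle of the safety filter. The class-$\mathcal K$ function is smooth, with slope $a>0$ at zero. Let $M$ be the Jacobian of the boundary dynamics at the saddle, and let $W$ be the matrix through which the curvature of the level sets enters the closed loop.

$\bullet$ We prove a lower bound on the curvature gap of any CBF for which the saddle attracts a set of positive measure (Theorem~\ref{thm:lower}). If $(M,W)$ is controllable and $M$ has no eigenvalue with real part in $[-a,0]$, the gap is at least a linear stabilization radius $\rho_*(a)$. No such CBF exists in the class $C^2$ or for a single-input plant.

$\bullet$ Under the same two conditions, we show that this bound is sharp (Theorem~\ref{thm:upper} and Corollary~\ref{cor:exact}). The CBFs that approach it are smooth away from the saddle and are equivalent, in the sense of~\cite{CMCD}, to a prescribed smooth CBF.

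$\bullet$ If $W=wI$ with $w>0$, and $M$ is normal with eigenvalues of real parts $\mu_1\ge\dots\ge\mu_{n-1}$, we show (Proposition~\ref{prop:formula}) that
\[
\rho_*(a)=\frac1w\max_{1\le j\le n-1}\min\Big\{\frac{\mu_j-\mu_{j+1}}2,\ a+\frac{\mu_1+\dots+\mu_j}{j}\Big\},\qquad \mu_n:=-\infty .
\]

$\bullet$ For a single integrator with nominal controller $-x$, the Euclidean filter, a linear class-$\mathcal K$ function and a ball obstacle, the region of attraction of the goal has full measure below the threshold. Once the allowed gap exceeds the threshold, the infimum of its volume is finite, and we compute it (Theorem~\ref{thm:ball}).

\section{Preliminaries}

This section recalls the safety filter, rewrites it in coordinates adapted to the CBF, and states the result on matrix products that we use.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\wedge^\ell$ for the $\ell$th exterior power, and $[A,B]=AB-BA$. Smooth means $C^\infty$. A function is $C^{1,1}$ if its gradient is locally Lipschitz. A set is null if its Lebesgue measure $\vol$ is zero. In estimates, $c$ and $C$ are positive constants that may change from line to line. We fix a smooth $\omega:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

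\subsection{Control Barrier Functions and Safety Filters}

Consider $\dot x=f(x)+g(x)u$ on $\R^n$, $n\ge2$, with nominal controller $k$ and positive definite weight $G(x)$. All of $f,g,k,G$ are smooth. Put $\tilde f=f+gk$, $D=gG^{-1}g^\top$ and $d=n-1$.

\begin{definition}[Admissible Pair]
A pair $(h,\alpha)$ is \emph{admissible} for $\Sc\subset\R^n$ if:
\begin{enumerate}[(i)]
\item $h$ is $C^{1,1}$ and $\Sc=\{h\ge0\}$;
\item $\alpha$ is a smooth extended class-$\mathcal K_\infty$ function with $a:=\alpha'(0)>0$;
\item each $x\in\Sc$ has an input $u$ with $\nabla h(x)^\top(f(x)+g(x)u)+\alpha(h(x))>0$.
\end{enumerate}
\end{definition}

Admissible pairs are strict CBF pairs in the sense of~\cite{CMCD}. In particular, $\partial\Sc=\{h=0\}$ and $\nabla h\ne0$ there \cite[Lemma~2.1]{CMCD}. Throughout, $\Sc$ is fixed and has an admissible pair $(h_0,\alpha)$ with $h_0$ smooth.

The safety filter adds to $k(x)$ the input of least $G(x)$-norm that ensures $\dot h\ge-\alpha(h)$. With $\eta=\nabla h^\top\tilde f+\alpha(h)$, the closed loop is
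\begin{equation}\label{eq:closed}
\dot x=F(x)=\begin{cases}\tilde f(x),&\eta(x)\ge0,\\ \Fc(x,\nabla h(x),\alpha(h(x))),&\eta(x)<0,\end{cases}
\qquad
\Fc(x,p,\varsigma)=\tilde f-\frac{p^\top\tilde f+\varsigma}{p^\top Dp}Dp .
\end{equation}
By (iii), $\eta>0$ at the points of $\Sc$ where $g^\top\nabla h=0$. Hence $F$ is locally Lipschitz near $\Sc$. Both $\Sc$ and its interior are forward invariant. We denote by $\Bc(p)$ the set of points of $\Sc$ whose solution converges to $p$.

An \emph{undesirable equilibrium} is a zero of $F$ in $\Sc$ that is not a zero of $\tilde f$. By~\eqref{eq:closed}, these are the points $x_*\in\partial\Sc$ with
\begin{equation}\label{eq:equilibrium}
\tilde f(x_*)=-\lambda D(x_*)\nu\ne0\quad\text{for some }\lambda>0,
\end{equation}
where $\nu$ is the unit normal pointing into $\Sc$. At such a point $\nu^\top D\nu>0$ and $\eta<0$.

\subsection{Dynamics on the Level Sets}

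Fix an undesirable equilibrium $x_*$. Use orthonormal coordinates $x=(y,z)\in\R^d\times\R$ centered at $x_*$, with $\nu=e_n$, and let $\Pi=[I_d\ \ 0]$. For admissible $(h,\alpha)$, the map $x\mapsto(y,s)=(y,h(x))$ is a $C^{1,1}$ change of coordinates near $x_*$. We write its inverse as $z=\varphi_h(y,s)$.

The symmetric matrix
\[
K_h(y,s)=-\nabla_y^2\varphi_h(y,s)
\]
exists almost everywhere and measures the curvature of the level set $\{h=s\}$. The graph of $\varphi_h(\cdot,0)$ is $\partial\Sc$, so this function is smooth and independent of $h$. Let $K_*$ be minus its Hessian at $0$. Define $Y(y,z,q,\varsigma)=\Pi\Fc((y,z),(q,1),\varsigma)$ and
\begin{equation}\label{eq:MW}
W=\lambda\,\Pi\Big(D-\frac{D\nu\nu^\top D}{\nu^\top D\nu}\Big)\Big|_{x_*}\Pi^\top,\qquad M=\partial_yY(0)+WK_* .
\end{equation}
Neither matrix depends on $(h,\alpha)$. The matrix $W$ is positive semidefinite, of rank $\rank g(x_*)-1$.

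\begin{lemma}[Curvature Acts as a Feedback Gain]\label{lem:level}
Let $(h,\alpha)$ be admissible. Near $x_*$, system~\eqref{eq:closed} reads
\begin{equation}\label{eq:level}
\dot y=Y_h(y,s),\qquad \dot s=-\alpha(s),
\end{equation}
where $Y_h$ is Lipschitz and $Y_h(y,s)=My+O(|y|^2+|s|)$. Wherever $\nabla\varphi_h$ is differentiable,
\begin{equation}\label{eq:gain}
\partial_yY_h(y,s)=M+W\big(K_h(y,s)-K_*\big)+O(|y|+|s|).
\end{equation}
\end{lemma}

\begin{proof}
The filter is active near $x_*$, so $\dot s=-\alpha(s)$. We have $\nabla h=(-\nabla_y\varphi_h,1)/\partial_s\varphi_h$, and $\Fc$ is invariant under positive scaling of $(p,\varsigma)$. Thus
\[
Y_h=Y\big(y,\varphi_h,-\nabla_y\varphi_h,\alpha(s)\partial_s\varphi_h\big).
\]
Differentiating $\Fc$ in $p$ and using~\eqref{eq:equilibrium} gives $\partial_qY(0)=W$. By the chain rule,
\[
\partial_yY_h=\partial_yY+\partial_zY\,\nabla_y\varphi_h^\top+\partial_qY\,K_h+\alpha(s)\,\partial_\varsigma Y\,(\nabla_y\partial_s\varphi_h)^\top .
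\]
The second derivatives of $\varphi_h$ are bounded and $\nabla_y\varphi_h(0,0)=0$, which gives~\eqref{eq:gain}. The same computation shows that the smooth map $Y_h(\cdot,0)$ has Jacobian $M$ at its zero $y=0$. Since $Y_h$ is Lipschitz, the expansion of $Y_h$ follows.
\end{proof}

For $h\in C^2$, the closed-loop eigenvalues at $x_*$ are therefore $-a$ and those of $M$, in agreement with \cite[Proposition~5.2]{CMCD}. Since $\alpha(s)=as+O(s^2)$, every positive solution of $\dot s=-\alpha(s)$ satisfies $ce^{-at}\le s(t)\le Ce^{-at}$ for $t\ge0$.

\subsection{Products of Matrices}

The \emph{lower spectral radius} of a nonempty compact set $\As\subset GL_d(\R)$ is
\[
\lsr(\As)=\inf\big\{\|A_j\cdots A_1\|^{1/j}:\ j\ge1,\ A_1,\dots,A_j\in\As\big\}.
\]
Limits of compact sets are taken in the Hausdorff metric.

\begin{theorem}[Bochi and Morris {\cite[Theorem~3, Definition~1.1, Corollary~1.2]{BM}}]\label{thm:BM}
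For every nonempty compact $\As\subset GL_d(\R)$, there are $\ell\in\{1,\dots,d\}$ and a relatively closed set $\Cc\subset\R^d\setminus\{0\}$, invariant under nonzero scalings, such that:
\begin{enumerate}[(i)]
\item $\liminf_{\Bs\to\As}\lsr(\Bs)=\lsr(\wedge^\ell\As)^{1/\ell}$;
\item $A\Cc\subset\Int\Cc$ for all $A\in\As$;
\item $\Cc\cup\{0\}$ contains an $\ell$-dimensional subspace, and $\Cc$ is disjoint from some $(d-\ell)$-dimensional subspace.
\end{enumerate}
Moreover, $\lsr$ is continuous at every singleton.
\end{theorem}

When $\ell=d$, items (ii) and (iii) hold with $\Cc=\R^d\setminus\{0\}$.

\section{Problem Statement}

The following assumption is in force for the rest of the paper.

\begin{assumption}[Saddle]\label{as:saddle}
The matrix $M$ has an eigenvalue with positive real part.
\end{assumption}

The boundary dynamics then make $x_*$ unstable for every admissible pair. We call $x_*$ a \emph{trap} for $(h,\alpha)$ if $\Bc(x_*)$ is nevertheless not null.

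We say that $h$ \emph{matches} $h_0$ if $h$ is twice differentiable on $\R^n$ and has the same gradient and Hessian as $h_0$ at every point of $\partial\Sc$. Matching CBFs satisfy the equivalence relation of~\cite{CMCD}, with $\zeta\equiv1$ and $\tilde\zeta\equiv0$ in the notation used there. With a common $\alpha$, they give the same closed-loop Jacobian at every undesirable equilibrium.

\begin{definition}[Curvature Gap]
The \emph{curvature gap} of $h$ at $x_*$ is
\[
\gap(h)=\lim_{\delta\downarrow0}\ \operatorname*{ess\,sup}_{|y|<\delta,\ 0<s<\delta}\|K_h(y,s)-K_*\| .
\]
\end{definition}

The gap is finite for every admissible pair, and it is zero if $h\in C^2$. We ask two questions.
\begin{enumerate}
\item Can a CBF that matches $h_0$ make $x_*$ a trap?
\item How large must the curvature gap of a trapping CBF be?
\end{enumerate}
In view of~\eqref{eq:gain}, we compare the closed loop with the linear system
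\begin{equation}\label{eq:ltv}
\dot\xi=(M+WP(t))\xi,\qquad P(t)=P(t)^\top,\quad\|P(t)\|\le\rho,
\end{equation}
where $P$ is measurable. Let $\Phi_P(t)$ be its transition matrix from time $0$.

\begin{definition}[Stabilization Radius]
For $b\ge0$, $\rho_*(b)$ is the infimum of those $\rho$ for which some $P$ in~\eqref{eq:ltv} and some $T>0$ give $\|\Phi_P(T)\|<e^{-bT}$.
\end{definition}

Repeating such a $P$ periodically and mollifying it in time preserves the bound $\rho$ and the strict inequality. So $\rho_*(b)$ is also the infimal size of a smooth periodic symmetric gain that makes~\eqref{eq:ltv} decay at a rate greater than $b$. By its definition, $\rho_*$ is nondecreasing and right-continuous.

If $(M,W)$ is controllable, then $\rho_*(b)<\infty$. Indeed, one can take $P\equiv-X$, where $X$ is the stabilizing solution of
\[
(M+bI)^\top X+X(M+bI)-XWX+I=0 .
\]
Controllability always holds if $\rank g(x_*)=n$. If $\rank g(x_*)\ge2$, then $W\ne0$, and controllability fails only for $M$ in a proper algebraic set.

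\section{Lower Bound on the Curvature Gap of a Trap}

A trap of positive measure need not contain an open set, nor a trajectory that attracts its neighbors. We show nevertheless that, in the controllable case, it needs as large a gap as linear stabilization does. The proof has two parts: a criterion for $\Bc(x_*)$ to be null (Proposition~\ref{prop:null}), and a lemma showing that symmetric gains can imitate arbitrary small perturbations (Lemma~\ref{lem:interior}).

Let $\As_\rho$ be the set of all matrices $\Phi_P(1)$ with $P$ as in~\eqref{eq:ltv}. It is compact, because these $P$ form a weak-$*$ compact set on which $\Phi_P(1)$ is continuous.

\begin{proposition}[Criterion for a Null Region of Attraction]\label{prop:null}
Let $(h,\alpha)$ be admissible and $\rho>\gap(h)$. Let either $b=0$, or $b=a$ and $M$ have no eigenvalue with real part in $[-a,0]$. Suppose that $\As_\rho\subset\Int\As'$ for a compact $\As'\subset GL_d(\R)$ with $\kappa:=\lsr(\As')>e^{-b}$. Then $\Bc(x_*)$ is null.
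\end{proposition}

\begin{proof}
\emph{(a) A determinant estimate.}
Choose a compact $\As$ with $\As_\rho\subset\Int\As$ and $\As\subset\Int\As'$, and apply Theorem~\ref{thm:BM} to it. Every $\Bs$ near $\As$ lies in $\As'$, so $\lsr(\Bs)\ge\kappa$. Hence every product $\Lambda$ of $j$ elements of $\As$ satisfies $\|\wedge^\ell\Lambda\|\ge\kappa^{\ell j}$.

By (ii) and (iii), there is an injective $V\in\R^{d\times\ell}$ with $\range V\subset\Int\Cc\cup\{0\}$. There is also $\pi\in\R^{\ell\times d}$ whose kernel misses $\Cc$, so that $|\pi v|\ge c|v|$ on $\Cc$. We claim that
\begin{equation}\label{eq:det}
|\det(\pi\Lambda V)|\ge c\,\kappa^{\ell j},
\end{equation}
with $c$ independent of $j$ and $\Lambda$.

Let $Z$ range over a closed cube centered at $0$ in $\R^{d\times\ell}$, so small that $V+Z$ is injective with range in $\Cc\cup\{0\}$. Let $v_Z$ be the wedge product of the columns of $V+Z$, and put $p(Z)=\det(\pi\Lambda(V+Z))$. Since $\Lambda\Cc\subset\Cc$,
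\[
|p(Z)|\ge c\,|(\wedge^\ell\Lambda)v_Z|>0 .
\]
The vectors $v_Z$ span $\wedge^\ell\R^d$, so $\max|p|\ge c\|\wedge^\ell\Lambda\|$. The function $p$ has constant sign on the cube and is affine in each entry of $Z$. Thus $|p|$ is largest at a vertex, and $|p(0)|$ is the mean of $|p|$ over the vertices. It follows that $|p(0)|\ge2^{-d\ell}\max|p|$, which proves~\eqref{eq:det}.

\emph{(b) A local null set.}
Let $\mathcal M$ be the closed $\eps$-neighborhood of $\{M+WP:P=P^\top,\ \|P\|\le\rho\}$. It is convex. By Gronwall's inequality, we can fix $\eps>0$ so that every system $\dot\xi=A(t)\xi$ with $A(t)\in\mathcal M$ has its time-one transition matrix in $\As$. By~\eqref{eq:gain}, there is $\delta>0$ such that $\partial_yY_h\in\mathcal M$ almost everywhere on $\{|y|<\delta,\ 0<s<\delta\}$. For an integer $N\ge1$, let $E_N$ be the set of initial conditions with $0<s<\delta$ whose solution satisfies
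\[
|y(t)|\le\min\{\delta/2,\,Ne^{-bt}\}\qquad\text{for all }t\ge0 .
\]
Fix $y_0\in\R^d$ and $s_0\in(0,\delta)$, and consider the compact slice $E=\{v\in\R^\ell:(y_0+Vv,s_0)\in E_N\}$.

Fix an integer $j\ge1$. Replace $Y_h$ by a mollification on $\{|y|\le3\delta/4\}\times[s(j),s_0]$. By convexity, its $y$-derivative lies in $\mathcal M$ everywhere. If the mollification is fine enough, the new solutions with $v\in E$ satisfy $|y(t)|<3\delta/4$ on $[0,j]$ and $|y(j)|\le2Ne^{-bj}$. The map $\Theta(v)=\pi y(j)$ is then smooth near $E$.

Both the variational equation and the equation for the difference of two solutions have the form $\dot\xi=A(t)\xi$ with $A(t)\in\mathcal M$. For $v,v'\in E$, we therefore have
\[
\partial_v\Theta(v)=\pi\Lambda V,\qquad\Theta(v)-\Theta(v')=\pi\Lambda'V(v-v'),
\]
where $\Lambda$ and $\Lambda'$ are products of $j$ elements of $\As$. By~\eqref{eq:det}, $\Theta$ is injective on $E$ and
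\[
c\,\kappa^{\ell j}\vol(E)\le\vol(\Theta(E))\le C(Ne^{-bj})^\ell .
\]
Letting $j\to\infty$ gives $\vol(E)=0$. By Fubini's theorem, $E_N$ is null.

\emph{(c) Convergent solutions reach some $E_N$.}
Consider a solution in $\Int\Sc$ that converges to $x_*$. If $b=0$, it lies in $E_N$ for some $N$ at all large times. If $b=a$, the same conclusion holds once we show that $y=O(e^{-at})$.

In this case $M$ is hyperbolic. Let $\Pi_s$ and $\Pi_u$ be its stable and unstable projections. Put $\Gamma(t)=e^{Mt}\Pi_s$ for $t\ge0$ and $\Gamma(t)=-e^{Mt}\Pi_u$ for $t<0$. The spectral hypothesis gives $\|\Gamma(t)\|\max\{1,e^{at}\}\le Ce^{-c|t|}$. Shift time so that the solution stays near $x_*$ for $t\ge0$. Since $y$ is bounded, Lemma~\ref{lem:level} gives
\[
y(t)=\Gamma(t)y(0)+\int_0^\infty\Gamma(t-u)\,O\big(|y(u)|^2+s(u)\big)\,du .
\]
Hence the finite number $m_T=\sup_{t\ge0}e^{a\min\{t,T\}}|y(t)|$ satisfies $m_T\le C_1+C_2\,m_T\sup_t|y(t)|$. Here $C_1$ is independent of $T$, and $C_2$ is independent of both $T$ and the solution. After a further time shift, $C_2\sup_t|y(t)|\le1/2$. So $m_T\le2C_1$ for all $T$, as required.

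Thus $\Bc(x_*)$ is covered by $\partial\Sc$ and the images of the sets $E_N$ under the backward flow at integer times. These flow maps are locally Lipschitz, so the images are null.
\end{proof}

\begin{lemma}[Symmetric Gains Imitate All Small Perturbations]\label{lem:interior}
If $(M,W)$ is controllable and $\rho<\rho'$, then $\As_\rho\subset\Int\As_{\rho'}$.
\end{lemma}

\begin{proof}
Let $\mathfrak g$ be the space of $d\times d$ matrices with range in $\range W$.

\emph{(a) An algebraic identity.}
There are a symmetric $B$, and symmetric $C_Z,\Sigma_Z$ depending linearly on $Z\in\mathfrak g$, such that
\[
Z=W\Sigma_Z+[WB,WC_Z].
\]
This statement is invariant under the substitutions $W\mapsto TWT^\top$ and $Z\mapsto TZT^{-1}$, so we may assume $W=\diag(I_r,0)$. Take $B=\diag(1,\dots,r,0,\dots,0)$. Let $(C_Z)_{ij}=(Z_{ij}-Z_{ji})/(2(i-j))$ for distinct $i,j\le r$, with all other entries zero. Then $Z-[WB,WC_Z]$ lies in $\mathfrak g$ and has a symmetric leading $r\times r$ block. It therefore has the form $W\Sigma_Z$.

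\emph{(b) One needle variation.}
Fix $P$ as in~\eqref{eq:ltv} and write $\Phi=\Phi_P$. Take a nonzero $\phi\in C_c^\infty(0,1)$ with $\int\phi=0$. Scale it so that $\|\phi'B+\phi''C_Z\|\le(\rho'-\rho)/2$ whenever $\|Z\|\le1$, and put $\theta=\int(\phi')^2>0$.

Let $t_0\in(0,1)$ be a Lebesgue point of $P$, and let $A_0=M+WP(t_0)$. At time $t_0+\tau u$, $u\in[0,1]$, add to $P$ the matrix
\[
q(u)=\phi'(u)B+\phi''(u)C_Z+\tau\theta\Sigma_Z .
\]
For small $\tau$, the new gain has norm at most $\rho'$. Write its transition matrix from $t_0$ to $t_0+\tau u$ as $\Phi(t_0+\tau u)\Phi(t_0)^{-1}U(u)$. Since $\Phi(t_0+\tau u)\Phi(t_0)^{-1}=I+\tau uA_0+o(\tau)$,
\[
U'=\big(\tau Wq+\tau^2u[Wq,A_0]+o(\tau^2)\big)U,\qquad U(0)=I .
\]
Integration by parts gives $\int q=\tau\theta\Sigma_Z$, $\int uq=O(\tau)$, and
\[
\int_0^1Wq(u)\int_0^uWq(v)\,dv\,du=\theta[WB,WC_Z]+O(\tau).
\]
The Peano--Baker series now yields $U(1)=I+\tau^2\theta Z+o(\tau^2)$, uniformly for $\|Z\|\le1$.

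\emph{(c) Several needle variations.}
The spaces $\Phi(t_0)^{-1}\range W$, over all Lebesgue points $t_0$, span $\R^d$. Indeed, if a row vector $p_0$ annihilates them, then $p(t)=p_0\Phi(t)^{-1}$ satisfies $pW\equiv0$ and hence $\dot p=-pM$. Controllability forces $p_0=0$. We can therefore choose finitely many distinct Lebesgue points $t_i$ and linear maps $Z_i:\R^{d\times d}\to\mathfrak g$ with
\[
\sum_i\Phi(t_i)^{-1}Z_i(X)\Phi(t_i)=X .
\]
Apply (b) at each $t_i$ with $Z=Z_i(X)$, for $X$ in a fixed small closed ball. The resulting element of $\As_{\rho'}$ is continuous in $X$. It equals $\Phi(1)\big(I+\tau^2\theta(X+o(1))\big)$, uniformly in $X$ as $\tau\to0$. For small $\tau$, Brouwer's theorem shows that these elements cover a neighborhood of $\Phi(1)$.
\end{proof}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $(h,\alpha)$ be admissible. Then $\Bc(x_*)$ is null in each of the following cases:
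\begin{enumerate}[(i)]
\item $\gap(h)=0$ or $\rank g(x_*)=1$;
\item $(M,W)$ is controllable and $\gap(h)<\rho_*(0)$;
\item $(M,W)$ is controllable, $M$ has no eigenvalue with real part in $[-a,0]$, and $\gap(h)<\rho_*(a)$.
\end{enumerate}
Moreover, $\rho_*(0)>0$.
\end{theorem}

\begin{proof}
By Assumption~\ref{as:saddle} and the last claim of Theorem~\ref{thm:BM}, a small closed ball $\As'$ around $e^M$ has $\lsr(\As')>1$. Its interior contains $\As_\rho$ if $\rho$ is small or $W=0$. Proposition~\ref{prop:null} with $b=0$ gives (i). Since $\lsr(\As_\rho)<1$ whenever $\rho>\rho_*(0)$, we also obtain $\rho_*(0)>0$.

Let $b=0$ in case (ii) and $b=a$ in case (iii). Choose $\gap(h)<\rho<\rho'<\rho''<\rho_*(b)$. The definition of $\rho_*(b)$ gives $\lsr(\As_{\rho''})\ge e^{-b}$. By Lemma~\ref{lem:interior} and compactness, $(1-\eps)\As_{\rho'}\subset\As_{\rho''}$ for some $\eps\in(0,1)$. Hence $\lsr(\As_{\rho'})>e^{-b}$. The lemma also gives $\As_\rho\subset\Int\As_{\rho'}$, so Proposition~\ref{prop:null} applies with $\As'=\As_{\rho'}$.
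\end{proof}

\section{Sharpness of the Lower Bound}

We now construct trapping CBFs. Near $x_*$, the value of the CBF decreases according to a fixed scalar equation, so it can serve as a clock. A periodic gain $P(t)$ can thus be stored in the curvature of successive level sets. We do this inside a thin cusp that touches $\partial\Sc$ only at $x_*$.

\begin{lemma}[Criterion for a Trap]\label{lem:trap}
Let $(h,\alpha)$ be admissible, with $h$ smooth in $\Int\Sc$. Let $(\bar y,\bar s)$ be a solution of~\eqref{eq:level} that tends to $0$, with $\bar s>0$. Let $P$ be continuous and satisfy $\|\Phi_P(t)\Phi_P(u)^{-1}\|\le C_0e^{-\gamma(t-u)}$ for $t\ge u\ge0$, and let $0<\beta<\gamma$. Suppose that for each $\eps>0$ there are $\delta,t_1>0$ such that
\[
\|K_h(y,\bar s(t))-K_*-P(t)\|\le\eps\quad\text{whenever }t\ge t_1\text{ and }|y-\bar y(t)|\le\delta e^{-\beta t}.
\]
Then $(\bar y,\bar s)$ lies in the interior of $\Bc(x_*)$.
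\end{lemma}

\begin{proof}
Consider a solution with $s=\bar s(t)$, and put $\xi=y-\bar y$. Take $\eps$ small and then $t_1$ large. By~\eqref{eq:gain}, while $t\ge t_1$ and $|\xi|\le\delta e^{-\beta t}$, we have
\[
\dot\xi=(M+WP(t)+E(t))\xi,\qquad\|E(t)\|\le(\gamma-\beta)/C_0 .
\]
Gronwall's inequality gives $|\xi(t)|\le C_0e^{-\beta(t-u)}|\xi(u)|$. So if $u>t_1$ and $|\xi(u)|<\delta e^{-\beta u}/C_0$, the solution never leaves the region $|\xi|\le\delta e^{-\beta t}$, and it converges to $x_*$. These initial points $(y,\bar s(u))$ form an open set that contains a tail of $(\bar y,\bar s)$. Continuous dependence on initial conditions covers the rest of the solution.
\end{proof}

\begin{theorem}[Matching CBFs That Create a Trap]\label{thm:upper}
Let $(h_0,\alpha)$ be admissible with $h_0$ smooth. Suppose that $-a$ is not an eigenvalue of $M$. Let $\rho>\rho_*(a)$, and let $\mathcal U$ be a neighborhood of $x_*$. Then there is an admissible pair $(h,\alpha)$ such that:
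\begin{enumerate}[(i)]
\item $h$ matches $h_0$, is smooth on $\R^n\setminus\{x_*\}$, and equals $h_0$ outside $\mathcal U$;
\item $\gap(h)<\rho$;
\item $\Bc(x_*)$ has nonempty interior.
\end{enumerate}
More precisely, let $(\bar y,\bar s)$ be any solution for $h_0$ near $x_*$ with $\bar s>0$ and $\bar y=O(\bar s)$ as $t\to\infty$. One can arrange that $h=h_0$ and $\nabla h=\nabla h_0$ along it, and that it lies in $\Int\Bc(x_*)$.
\end{theorem}

\begin{proof}
\emph{(a) A reference solution exists.}
Substitute $y=sv$ in~\eqref{eq:level} for $h_0$. This gives
\[
\dot v=\frac{Y_{h_0}(sv,s)}s+\frac{\alpha(s)}s\,v,\qquad\dot s=-\alpha(s),
\]
which extends smoothly to $s=0$. There, $\dot v=(M+aI)v+\partial_sY_{h_0}(0,0)$, so the system has an equilibrium $(v_*,0)$. The last row of its linearization is $\dot s=-as$. Hence its stable subspace is not contained in $\{s=0\}$, and its stable manifold contains a solution with $s>0$. This solution has $\bar y=O(\bar s)$. By~\eqref{eq:level}, every such solution also has $\dot{\bar y},\ddot{\bar y}=O(\bar s)$.

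\emph{(b) The perturbation.}
Fix $\rho_1\in(\rho_*(a),\rho)$. Choose a smooth periodic symmetric $P$ with $\|P\|\le\rho_1$ whose transition matrix decays at a rate $\gamma>a$. Fix $\beta\in(a,\gamma)$.

For large $L$, let $\chi(v)=\omega(-L^{-1}\log|v|)$ on $\R^d$, with $\chi(0)=1$. This function is smooth, equals $1$ near $0$, and vanishes for $|v|\ge1$. It satisfies $|v||\nabla\chi|+|v|^2\|\nabla^2\chi\|\le C/L$. For large $t_0$, put
\[
Q(v,t)=\tfrac12\,\omega(t-t_0)\,\chi(v)\,v^\top P(t)v .
\]
Fix $L$ so that $\|\nabla_v^2Q\|\le(1+C/L)\rho_1<\rho$. The derivatives of $Q$ up to order two are bounded, uniformly in $t_0$. With $r=e^{-\beta t}$, define
\[
\Psi(y,t)=r^2\,Q\Big(\frac{y-\bar y(t)}r,\,t\Big),\qquad\psi(y,s)=\Psi(y,t(s)),
\]
where $t(s)$ is the inverse of $\bar s(t)$. Set $\psi=0$ for $s\le0$ and for $s\ge\bar s(t_0)$.

On the support of $\psi$, the variable $v=(y-\bar y)/r$ is bounded, and $r=O(s^{\beta/a})=o(s)$. By (a), $\partial_tv$ and $\partial_t^2v$ are $O(s/r)$. Therefore
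\[
\nabla_y\Psi=O(r),\quad\partial_t\Psi=O(rs),\quad\nabla_y^2\Psi=\nabla_v^2Q,\quad\partial_t\nabla_y\Psi=O(s),\quad\partial_t^2\Psi=O(s^2).
\]
Since $t'(s)=-1/\alpha(s)=O(s^{-1})$ and $t''(s)=O(s^{-2})$, we obtain
\begin{equation}\label{eq:psi}
\psi=O(s^{2\beta/a}),\qquad\nabla\psi=O(s^{\beta/a}),\qquad\nabla^2\psi=O(1),
\end{equation}
uniformly in $t_0$. The support of $\psi$ meets $\{s=0\}$ only at the origin, and it shrinks to the origin as $t_0\to\infty$. So $\psi$ is $C^{1,1}$ and is smooth away from the origin. Because $\beta>a$, its gradient is differentiable at the origin, with derivative zero.

\emph{(c) The new CBF.}
Let $\varphi=\varphi_{h_0}-\psi$ on a small box around the origin. By~\eqref{eq:psi}, $\partial_s\varphi>0$ if $t_0$ is large. For each $y$, the increasing functions $\varphi(y,\cdot)$ and $\varphi_{h_0}(y,\cdot)$ agree outside $(0,\bar s(t_0))$. The two charts thus cover the same neighborhood of $x_*$. Define $h$ there by $h(y,\varphi(y,s))=s$, and let $h=h_0$ elsewhere.

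Then $h$ is $C^{1,1}$, is smooth away from $x_*$, and has the sign of $h_0$. It differs from $h_0$ only on a set that shrinks to $x_*$ as $t_0\to\infty$. On that set, $\nabla h$ is close to $\nabla h_0(x_*)$, so $g^\top\nabla h\ne0$. For large $t_0$, the pair $(h,\alpha)$ is therefore admissible, and $h=h_0$ outside $\mathcal U$.

Near each point of $\partial\Sc\setminus\{x_*\}$, we have $h=h_0$. At the origin, $\nabla\varphi$ and $\nabla\varphi_{h_0}$ have the same value and derivative. The formula $\nabla h=(-\nabla_y\varphi,1)/\partial_s\varphi$ and the chain rule show that $h$ is twice differentiable at $x_*$, with the gradient and Hessian of $h_0$. This proves (i).

Since $K_h=K_{h_0}+\nabla_v^2Q$ and $K_{h_0}$ is continuous, (ii) holds. Finally, $\psi$ and $\nabla\psi$ vanish along $(\bar y,\bar s)$, so this curve is also a solution for $h$. For $t\ge t_0+1$ and $|v|$ small, $\nabla_v^2Q=P(t)$. Lemma~\ref{lem:trap} gives (iii) and the last claim.
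\end{proof}

\begin{corollary}[Exact Threshold]\label{cor:exact}
Let $(h_0,\alpha)$ be admissible with $h_0$ smooth.
\begin{enumerate}[(i)]
\item Suppose that $(M,W)$ is controllable and $M$ has no eigenvalue with real part in $[-a,0]$. Among all $h$ for which $(h,\alpha)$ is admissible and $x_*$ is a trap, the infimum of $\gap(h)$ is $\rho_*(a)\in(0,\infty)$.
\item Suppose that $g$ has rank $n$ everywhere. Among all admissible pairs for which $x_*$ is a trap, with the class-$\mathcal K$ function also free, the infimum of $\gap(h)$ is $\rho_*(0)\in(0,\infty)$.
\end{enumerate}
Neither infimum changes if $h$ is required to match $h_0$.
\end{corollary}

\begin{proof}
Item (i) combines Theorems~\ref{thm:lower}(iii) and~\ref{thm:upper}. In (ii), the lower bound is Theorem~\ref{thm:lower}(ii). Full actuation makes $h_0$ admissible with $\alpha(s)=as$ for every $a>0$. Apply Theorem~\ref{thm:upper} with $a\downarrow0$ and use the right-continuity of $\rho_*$.
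\end{proof}

We next compute the threshold. If $D\equiv I$ and $\tilde f$ is a gradient, then $W=\lambda I$, and $M=\Pi\,\partial_x\tilde f(x_*)\Pi^\top+\lambda K_*$ is symmetric. The following result covers this case and every fully actuated planar system.

\begin{proposition}[Closed Form of the Threshold]\label{prop:formula}
Suppose that $W=wI$ with $w>0$ and that $M$ is normal. Let $\mu_1\ge\dots\ge\mu_d$ be the real parts of the eigenvalues of $M$, and put $\mu_{d+1}=-\infty$. Then, for $b\ge0$,
\begin{equation}\label{eq:formula}
\rho_*(b)=\frac1w\max_{1\le j\le d}\min\Big\{\frac{\mu_j-\mu_{j+1}}2,\ b+\frac{\mu_1+\dots+\mu_j}j\Big\}.
\end{equation}
\end{proposition}

\begin{proof}
Absorbing $w$ into $P$ and $b$ into $M$, we may assume $w=1$ and $b=0$. The skew-symmetric part $\Omega$ of $M$ commutes with the symmetric part. The orthogonal substitution $\xi\mapsto e^{-\Omega t}\xi$ removes $\Omega$ and preserves the class of gains. So we may assume $M=\diag(\mu_1,\dots,\mu_d)$. Write $\bar\mu_j=(\mu_1+\dots+\mu_j)/j$.

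\emph{(a) Lower bound.}
Suppose that $\rho<(\mu_j-\mu_{j+1})/2$ and $\rho<\bar\mu_j$ for some $j$. We show that $\|\Phi_P(t)\|\ge1$ for all $t\ge0$. If $j=d$, this follows from $\tr(M+P)>0$.

If $j<d$, put $J=\diag(I_j,-I_{d-j})$ and $m=(\mu_j+\mu_{j+1})/2$. The diagonal matrix $N=J(M-mI)-\rho I$ is positive definite. Let $X$ consist of the first $j$ columns of $\Phi_P$, and let $H=X^\top JX$. Then $H(0)=I$ and
\[
\dot H=X^\top(2JM+JP+PJ)X\succeq2mH+2X^\top NX .
\]
In particular, $H(t)\succ0$ for all $t\ge0$. Let $X_+$ and $N_+$ be the leading $j\times j$ blocks of $X$ and $N$. From $H\preceq X_+^\top X_+$ we get $X_+H^{-1}X_+^\top\succeq I$. Therefore
\[
\tfrac12\tfrac d{dt}\log\det H\ge jm+\tr(N_+X_+H^{-1}X_+^\top)\ge jm+\tr N_+=j(\bar\mu_j-\rho)>0 .
\]
Thus $\det(X^\top X)\ge\det H\ge1$, and so $\|\Phi_P(t)\|\ge1$.

\emph{(b) Upper bound.}
Let $\rho$ exceed the right side of~\eqref{eq:formula}. Let $j$ be the least index with $\mu_j-\mu_{j+1}\ge2\rho$. Then $\bar\mu_j<\rho$.

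Fix $i<j$, and use gains supported on the coordinates $i$ and $i+1$. Since $\mu_i-\mu_{i+1}<2\rho$, the corresponding block of $M+P$ can equal $\frac12(\mu_i+\mu_{i+1})I+\Sigma$ for any small symmetric traceless $\Sigma$. Piecewise constant gains thus produce on this block, up to a positive factor, any finite product of positive definite matrices of determinant one.

These products form a subgroup of $SL_2(\R)$ that is invariant under conjugation by rotations. By the polar decomposition, it is normal. It is not central, so it is all of $SL_2(\R)$. In particular, we can exchange the axes $i$ and $i+1$ while preserving every other axis. Doing so for $i=1,\dots,j-1$ gives a transition matrix $\Lambda$ that permutes the first $j$ axes cyclically and preserves the others.

Follow this by $P=-\rho I$ for a time $T$, and repeat the whole sequence $j$ times. The transition matrix $(e^{T(M-\rho I)}\Lambda)^j$ is diagonal. Its entries are $c_ie^{jT(\bar\mu_j-\rho)}$ for $i\le j$ and $c_ie^{jT(\mu_i-\rho)}$ for $i>j$, with real $c_i$ independent of $T$. Since $\mu_i\le\bar\mu_j<\rho$ for $i>j$, its norm is less than $1$ for large $T$.
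\end{proof}

\begin{remark}[Oscillating Curvature Lowers the Threshold]
For $M=\diag(3,1)$, $W=I$ and $a=1$, the threshold is $3$. A constant gain needs norm greater than $4$ to achieve a decay rate greater than $a$. The construction therefore needs time-varying gains to approach the lower bound.
\end{remark}

\begin{remark}[Consequence for Smooth CBFs]
In the proof of Theorem~\ref{thm:upper}, multiply $Q$ by $1-\omega(t-T)$. The resulting CBFs are smooth and equal $h_0$ near $\partial\Sc$. Their Hessians are bounded near $x_*$, uniformly in $T$. Trapped solutions are unchanged until $s$ reaches $\bar s(T)$. Hence a fixed open set of initial conditions can be held near the saddle for an arbitrarily long time by smooth CBFs with a common Hessian bound.
\end{remark}

\section{Case of a Ball Obstacle}

We now study the effect on the region of attraction of the goal. Consider
\begin{equation}\label{eq:ball}
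\dot x=u,\quad k(x)=-x,\quad G=I,\quad\alpha(s)=as,\quad h_1(x)=|x-c_0e_n|^2-r_0^2,
\end{equation}
with $c_0>r_0>0$ and $\Sc=\{h_1\ge0\}$. In this section the origin is the goal. Put $R=c_0+r_0$. By~\eqref{eq:equilibrium}, the only undesirable equilibrium is $x_*=Re_n$, with $\lambda=R$. We have $K_*=I/r_0$, $W=RI$ and $M=(c_0/r_0)I$. Proposition~\ref{prop:formula} gives
\[
\rho_*(a)=\frac{a+c_0/r_0}{R}.
\]

\begin{theorem}[From Full Measure to Finite Volume]\label{thm:ball}
Consider~\eqref{eq:ball} with $n\ge2$ and $a>0$.
\begin{enumerate}[(i)]
\item For every admissible $(h,\alpha)$, each solution in $\Sc$ converges to $0$ or to $x_*$, and $\Bc(0)\supset\Sc\cap\{|x|<R\}$.
\item If moreover $\gap(h)<\rho_*(a)$, then $\Sc\setminus\Bc(0)$ is null.
\item For all $\rho>\rho_*(a)$ and $\eps>0$, there is an admissible $(h,\alpha)$ such that $h$ matches $h_1$, $h$ is smooth away from $x_*$, $\gap(h)<\rho$, and
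\[
\vol\big(\Bc(0)\cap\{|x|\ge R\}\big)<\eps .
\]
\end{enumerate}
In particular, the infimum of $\vol\Bc(0)$ over admissible $h$ is $\vol(\Sc\cap\{|x|<R\})$.
\end{theorem}

\begin{proof}
For $x\in\Sc$, the vector $F(x)$ is the projection of $-x$ onto a closed convex set that contains $0$. Hence $x^\top F(x)\le-|F(x)|^2$, and $|x|$ is nonincreasing along solutions. By LaSalle's principle, each solution converges to one of the two zeros of $F$. This proves (i). Item (ii) then follows from Theorem~\ref{thm:lower}(iii).

For (iii), we first create a trap and then use the distant level sets to steer solutions into it. Choose $\delta>0$ with $\vol\{R\le|x|\le R+4\delta\}<\eps/2$. Put $\sigma(x)=|x+\delta e_n|$ and $\sigma_0=R+3\delta$. The obstacle lies in $\{\sigma\le R+\delta\}$. Using a cutoff in $\sigma$, let $h_0$ be a smooth convex combination of $h_1$ and $e^\sigma$ that equals $h_1$ near $\{\sigma\le R+\delta\}$ and $e^\sigma$ on $\{\sigma\ge R+2\delta\}$. The pair $(h_0,\alpha)$ is admissible.

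By rotational symmetry and (i), the half-axis $\{ze_n:z>R\}$ is an orbit that converges to $x_*$. Apply Theorem~\ref{thm:upper} with this reference solution and $\mathcal U=\{\sigma<R+2\delta\}$. For the resulting CBF $h_2$, the half-axis lies in $\Int\Bc(x_*)$.

Let $\vartheta(u)=e^{-1/u}$ for $u>0$ and $\vartheta(u)=0$ otherwise. For $L\ge1$, define $\Lambda$ by
\[
\Lambda(\sigma_0)=\sigma_0,\qquad\Lambda'(\sigma)=1+L\sigma\,\vartheta(\sigma-\sigma_0).
\]
Let $h=h_2$ on $\{\sigma\le\sigma_0\}$ and $h=e^{\Lambda(\sigma)}$ elsewhere. The pair $(h,\alpha)$ is admissible, and only the volume bound remains to be checked.

Let $\theta\in[0,\pi]$ be the angle between $x+\delta e_n$ and $e_n$. Where $\sigma>R+2\delta$, the filter changes only the component of the velocity along $\nabla\sigma$. There,
\begin{equation}\label{eq:polar}
\dot\sigma=-\min\Big\{\sigma-\delta\cos\theta,\ \frac a{\Lambda'(\sigma)}\Big\}<0,\qquad\dot\theta=-\frac\delta\sigma\sin\theta .
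\end{equation}
So $\Sc\cap\{\sigma\le\sigma_0\}$ is forward invariant, and the dynamics on it do not depend on $L$. Since the half-axis lies in $\Int\Bc(x_*)$, there is $\kappa>0$, independent of $L$, such that
\[
\{\sigma=\sigma_0,\ \tan(\theta/2)<\kappa\}\subset\Bc(x_*).
\]

A solution starting at $\sigma>\sigma_0$ reaches $\{\sigma=\sigma_0\}$ in finite time. By~\eqref{eq:polar}, $\tan(\theta/2)$ decays at the rate $\delta/\sigma$, while $|\dot\sigma|\le a/\Lambda'(\sigma)$. On the way, $\tan(\theta/2)$ is therefore multiplied by at most $e^{-L\,\mathcal I(\sigma)}$, where
\[
\mathcal I(\sigma)=\frac\delta a\int_0^{\sigma-\sigma_0}\vartheta(u)\,du .
\]
Hence every point of $\Bc(0)$ with $\sigma>\sigma_0$ satisfies $\pi-\theta\le2\cot(\theta/2)\le2\kappa^{-1}e^{-L\,\mathcal I(\sigma)}$. It follows that
\[
\vol\big(\Bc(0)\cap\{\sigma>\sigma_0\}\big)\le C\kappa^{-d}\int_{\sigma_0}^\infty\sigma^de^{-dL\,\mathcal I(\sigma)}\,d\sigma .
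\]
The function $\mathcal I$ is positive on $(\sigma_0,\infty)$ and grows linearly. By dominated convergence, the right side is less than $\eps/2$ for large $L$. The rest of $\Bc(0)\cap\{|x|\ge R\}$ lies in $\{R\le|x|\le R+4\delta\}$.
\end{proof}

\begin{example}[A Rational Trapping CBF]\label{ex:rational}
We verify the claims about~\eqref{eq:rational}, for any slope $0<a<1/2$. Here $n=2$, $c_0=2$ and $r_0=1$, so $M=2$, $W=3$ and $K_*=1$. Write
\[
h=h_1-\frac{Q(h_1^2,x_1)}{1+h_1^4},\qquad Q(u,v)=\frac{u^2v^2}{u^2+v^2}.
\]
The function $Q$ is homogeneous of degree two and smooth away from $0$, so it is $C^{1,1}$. It satisfies $0\le Q\le u^2$ and $|\nabla Q|\le C|u|$. The first bound shows that $h$ has the sign of $h_1$. Together, the bounds give $\nabla(h-h_1)=O(h_1^2)$ near $\partial\Sc$. Thus $(h,\alpha)$ is admissible and $h$ matches $h_1$.

By symmetry, the half-axis above $x_*=(0,3)$ is an orbit converging to $x_*$. As $x\to x_*$ in $\Int\Sc$, the chain rule gives
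\[
\partial_{x_1}^2h=2-\partial_v^2Q(h_1^2,x_1)+o(1),\qquad K_h=\tfrac12\partial_{x_1}^2h+o(1).
\]
Also, $\partial_v^2Q(u,v)\to2$ as $v/u\to0$. Since $0<h\le h_1$ in $\Int\Sc$, we get $K_h\to0$ as $x\to x_*$ and $x_1/h^2\to0$. Lemma~\ref{lem:trap} applies with $P\equiv-1$, $\gamma=1$ and $\beta=2a$. So $\Bc(x_*)$ has nonempty interior under $h$. Under $h_1$ it is null, by Theorem~\ref{thm:lower}(i).
\end{example}

\begin{example}[The Planar Example of~\cite{CMCD}]
Take $\dot x=u$, $k(x)=\diag(-1,-5)x$, $G=I$, and the unit disk centered at $(2,0)$ as the obstacle. At each of the saddles $(5/2,\pm\sqrt3/2)$, we have $\lambda=W=5$, $K_*=1$ and $M=-2+5=3$. By Corollary~\ref{cor:exact} and Proposition~\ref{prop:formula}, the threshold is $(3+a)/5$. This equals $4/5$ and $13/5$ for the slopes $a=1$ and $a=10$ used in~\cite{CMCD}.
\end{example}

\section{Conclusions}

The gradient and Hessian of a CBF on the boundary determine the linearization at an undesirable saddle. Among CBFs with locally Lipschitz gradient, they do not determine whether almost every trajectory avoids it. When $(M,W)$ is controllable and $M$ has no eigenvalue with real part in $[-a,0]$, avoidance holds for every CBF with curvature gap below $\rho_*(a)$, and this constant cannot be increased. For a ball obstacle, allowing a larger gap can shrink the region of attraction of the goal from almost the whole safe set to a set of finite volume.

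Three cases remain open. If $(M,W)$ is controllable and $M$ has eigenvalues with real part in $[-a,0]$, none equal to $-a$, our results only place the threshold for that slope between $\rho_*(0)$ and $\rho_*(a)$. We have not determined the threshold when $W\ne0$ and $(M,W)$ is uncontrollable. We also do not know whether the infimum in Corollary~\ref{cor:exact} is attained.

\end{document}
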